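# Optimal Sample Bounds for Identifying the Structure of a Probabilistic Boolean Network

Claude

*Autonomous unpublished manuscript*

**Abstract**—We bound the number of independent, uniformly random state transitions needed to recover the structure of an $n$-node probabilistic Boolean network (PBN) with error probability at most $n^{-\alpha}$, where $\alpha\ge1$. Cheng et al. gave the bound $O(16^K(K+\alpha)\log n)$ for two classes in which each node has two equally likely functions of at most $K$ inputs. We reduce it to $O(2^K(K+\alpha)\log n)$ and extend it to every class of pairs that is identifiable under their full information model. For $n\ge64K^2$, this is optimal for both of their classes, after an unidentifiable subfamily is removed from the second. More generally, with at most $m$ functions per node and unknown selection probabilities of at least $c$, every class identifiable under that model can be identified from $O(m2^Kc^{-2}((K+\alpha)\log n+mK\log m))$ samples. This is optimal in the worst case, up to an absolute constant, when $n$ is large and $m2^{-K(m-5)/4}\le c\le1/(2m)$.

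**Index Terms**—probabilistic Boolean networks, network inference, sample complexity, Fourier analysis, lower bounds

## 1 INTRODUCTION

The Boolean network (BN) describes a gene regulatory system by giving each gene a binary state and a Boolean update rule [1]. Since observations of such a system are expensive, it is natural to ask how many of them determine the rules. Akutsu, Miyano and Kuhara showed that $O(\log n)$ random state transitions are enough for a BN with $n$ nodes and bounded indegree [2].

In a probabilistic Boolean network (PBN), each node draws its rule at random from a short list [3], and an observed transition does not reveal which rule was drawn. Cheng, Mori, Qiu, Ching and Akutsu [4] studied exact recovery of these lists under a partial information model (PIM) and a full information model (FIM). Their main theorem gives the bound $O(2^{4K+1}(4K+\alpha)\log n)$, with error probability $n^{-\alpha}$, for admissible AND/OR pairs and complementary canalyzing pairs of degree $K$. The proof waits until the samples cover every assignment to every set of $4K$ variables. For $m$ functions per node, each selected with probability at least $c$, this covering requirement leads to
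$$O\big(4^{mK}c^{-1}(mK+\alpha)\log n\big). \tag{1}$$

Later work enlarged the collection of identifiable classes. Melkman et al. treated tuples of threshold functions [5]. Akutsu and Melkman showed that frequencies of outcomes identify much broader classes, and analyzed the sample complexity in that setting [6]. In learning theory, a single noiseless Boolean function of degree $K$ can be learned exactly from $O(K2^K\log n)$ samples [8], and uniform estimation of noisy low-degree and sparse polynomials is studied in [9]. We are not aware of a bound for general identifiable PBNs that is polynomial in $m$ and has exponential factor only $2^K$, or of a matching lower bound.

In this paper, we prove that
$$O\big(m2^Kc^{-2}\,((K+\alpha)\log n+mK\log m)\big)$$
samples suffice for **every** class that is identifiable under FIM, even if the selection probabilities are unknown (Theorem 3). For equally likely pairs, this replaces $16^K$ by $2^K$. The result uses a new decision rule, but for admissible AND/OR pairs we obtain the same improvement with the rule of [4] itself (Theorem 4). We also treat classes that can be separated only by frequencies (Theorem 5). For large $n$, and in the parameter ranges given in Theorem 6, each of these bounds is matched in the worst case by a lower bound for all algorithms. Along the way, we correct the identifiability statement of [4] for canalyzing pairs.

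The use of empirical Fourier coefficients goes back to Linial, Mansour and Nisan [7], and the max–min step in Section 6 follows an idea used to estimate linear functionals on unions of convex sets [10]. The main new ingredient is Theorem 2. It provides tests for input variables whose variance is small whenever the number of candidate tests is large.

## 2 PROBABILISTIC BOOLEAN NETWORK

The nodes are $x_1,\dots,x_n$, and $[n]=\{1,\dots,n\}$. For a Boolean function $f$ on $\{0,1\}^n$, let $IN(f)\subseteq[n]$ index its relevant variables. Throughout, $n,m,K\ge2$, $\alpha\ge1$ and $0<c\le1/2$. All constants in $O$, $\Omega$ and $\Theta$ are absolute.

A *tuple* is a set $F=\{f_1,\dots,f_r\}$ of $1\le r\le m$ distinct Boolean functions with $|IN(f_j)|\le K$. A *node model* is a tuple together with selection probabilities $c_1,\dots,c_r\ge c$ that sum to 1. In global state $a$, the node takes the next value $f_j(a)$ with probability $c_j$, independently of all other selections. Its *transition function* and its *output set* are
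$$p(a)=\sum_{j}c_jf_j(a),\qquad F(a)=\{f_1(a),\dots,f_r(a)\}.$$
A PBN assigns a node model to each node. Its *structure* is the list of the $n$ tuples.

A *sample* consists of a uniformly random state and its successor. We observe $N$ independent samples, and keep repetitions. When one node is under discussion, we write them as $(X_t,Y_t)$, $1\le t\le N$, where $Y_t$ is the next value of that node. Thus $\mathbb E[Y_t\mid X_t]=p(X_t)$.

## 3 TWO MODELS

A *class* is a set of tuples. We take the criteria in [4, Propositions 2 and 3] as definitions.

- A class is *identifiable under PIM* if, for every ordered pair of distinct members $F,G$, there is a state $a$ with $F(a)\not\subseteq G(a)$.
- A class is *identifiable under FIM* if, for all distinct members $F,G$, there is a state $a$ with $F(a)\ne G(a)$.

The first property implies the second.

Identifiability should be distinguished from the rule that selects a tuple from the data. A tuple $G$ is *consistent* with the samples if $Y_t\in G(X_t)$ for all $t$. Under PIM, the rule of [4] waits until only one consistent tuple remains. Under FIM, it asks for *strong consistency*, meaning in addition that every possible input/output pattern on the variables of the tuple has occurred.

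Neither rule can attain our bound in general. Strong consistency takes at least $4^K$ samples for a pair with disjoint input sets of size $K$. For the first rule, let $F$ consist of the constant 0, and let $G$ consist of $m$ ANDs on disjoint sets of $K$ variables. The class $\{F,G\}$ is identifiable under PIM, but a sample from $F$ contradicts $G$ with probability only $2^{-mK}$. We therefore allow any algorithm that returns the correct structure with high probability.

## 4 PARTIAL INFORMATION MODEL

An *AND/OR function of degree $K$* is an AND or an OR of $K$ literals on distinct variables. A pair of distinct such functions is *admissible* if no variable occurs positively in one and negatively in the other [4]. Cheng et al. showed that a wrong pair is contradicted by some assignment. We show that such assignments are frequent, because it is enough to fix $K+2$ variables.

**Theorem 1.** *Let $\{g_1,g_2\}$ be an admissible pair of degree $K$, and let $f\notin\{g_1,g_2\}$ be an AND/OR function of degree $K$. For uniform $X$,*
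$$\Pr[g_1(X)=g_2(X)\ne f(X)]\ge2^{-K-2}.$$

*Proof.* Negating all three functions preserves the hypotheses, so we may assume that $f$ is an AND. Let $A,A_1,A_2$ be the sets of literals of $f,g_1,g_2$. Up to exchanging $g_1$ and $g_2$, there are three cases.

**Case 1:** $g_1$ and $g_2$ are ANDs.
Choose $\ell_i\in A_i\setminus A$ for $i=1,2$. Make all literals of $A$ true, and make $\ell_1,\ell_2$ false. Then $f=1$ and $g_1=g_2=0$.

**Case 2:** $g_1$ is an AND and $g_2$ is an OR.
Choose $\ell\in A\setminus A_1$ and $\ell_2\in A_2\setminus\{\ell\}$. Make all literals of $A_1\cup\{\ell_2\}$ true, and make $\ell$ false. Then $f=0$ and $g_1=g_2=1$.

**Case 3:** $g_1$ and $g_2$ are ORs.
Choose $\ell\in A$ and $\ell_i\in A_i\setminus\{\ell\}$ for $i=1,2$. Make $\ell_1,\ell_2$ true, and make $\ell$ false. Then $f=0$ and $g_1=g_2=1$.

The choices are possible because all three sets have size $K\ge2$ and $f\ne g_1,g_2$. In each case, no literal is required to be both true and false. By admissibility, no two complementary literals are required to have the same value. Hence the requirements are compatible, and they fix at most $K+2$ variables. ∎

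## 5 FULL INFORMATION MODEL

### 5.1 Complementary canalyzing pairs

For $K\ge3$, a *complementary canalyzing pair* has the form $\{\lambda\vee g,\ \tau\wedge h\}$. Here $\lambda,\tau$ are literals on two different variables, neither $g$ nor $h$ depends on these variables, and each of $g,h$ has between 2 and $K-1$ relevant variables.

This class is stated to be identifiable in [4, Theorem 2], but there is an exception. The distinct pairs
$$\{\lambda\vee g,\ \tau\wedge\bar g\}\quad\text{and}\quad\{\tau\vee g,\ \lambda\wedge\bar g\}$$
have the same sum, namely 1 when $g=1$ and $\lambda+\tau$ when $g=0$. Thus they have the same output sets and, with equal selection probabilities, the same distribution of samples. We call a pair *nondegenerate* if $h\ne\bar g$. There are no other exceptions.

**Proposition 1.** *The class of nondegenerate complementary canalyzing pairs is identifiable under FIM.*

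*Proof.* Let $f_1=\lambda\vee g$, $f_2=\tau\wedge h$ and $f_3=\lambda'\vee g'$, $f_4=\tau'\wedge h'$ be two such pairs with the same output sets. Then $f_1+f_2=f_3+f_4$. After negating variables, we may assume that $\lambda=s$ and $\tau=t$ are positive literals. The common sum is
$$\sigma=g+s(1-g)+th=g'+\lambda'(1-g')+\tau'h'.$$
It suffices to show that $f_1=f_3$.

**Case 1:** $\lambda'\in\{s,\bar s\}$.
Changing $s$ from 0 to 1 increases $\sigma$ by $1-g$, which is nonnegative and not identically zero. Hence $\lambda'=s$ and $g'=g$, so $f_1=f_3$.

**Case 2:** $\lambda'\in\{t,\bar t\}$.
Changing $t$ in the same way gives $\lambda'=t$ and $g'=1-h$. Hence
$$f_4=\sigma-f_3=h-(1-s)(1-g).$$
The function $h=1-g'$ depends neither on $s$ nor on the variable of $\tau'$. If $\tau'\ne s$, we can therefore arrange $s=1$, $\tau'=0$ and $h=1$. This gives $f_4=1$ with $\tau'=0$, which is impossible. So $\tau'=s$, and setting $s=0$ gives $h=1-g$. This contradicts nondegeneracy.

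The cases in which $\tau'$ is a literal on $s$ or $t$ reduce to these two by passing to $(\bar f_2,\bar f_1)$ and $(\bar f_4,\bar f_3)$.

**Case 3:** the four literals are on distinct variables.
We may assume that $\tau'=v$ is positive. At $s=t=1$ and $v=0$ we have $1+h=\sigma=f_3\le1$. Thus $h=0$ whenever $v=0$. Symmetrically, $h'=0$ whenever $t=0$. Consequently $f_2=f_4=0$, and so $f_1=f_3$, unless $t=v=1$.

Fix all variables except $(t,v)$. Since $f_1$ does not depend on $t$ and $f_3$ does not depend on $v$,
$$f_1(1,1)=f_1(0,1)=f_3(0,1)=f_3(0,0)=f_1(0,0)=f_1(1,0)=f_3(1,0)=f_3(1,1).$$
Hence $f_1=f_3$ everywhere. ∎

### 5.2 Arbitrary tuples

Fix any node model. Put $I_j=IN(f_j)$ and $I=\bigcup_jI_j$, so that $|I|\le mK$. Let $a^u$ be the state $a$ with bit $u$ flipped. We call $u$ *essential* if $F(a)\ne F(a^u)$ for some $a$, and we let $R$ be the set of essential indices. Then $R\subseteq I$, and $F(a)$ depends only on the bits in $R$.

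The inclusion can be strict. In $\{x_1\wedge x_2,\ x_1\wedge\bar x_2\}$, the variable $x_2$ is not essential, and its effect on $p$ can be arbitrarily small. We will therefore look for a set between $R$ and $I$.

We use the standard Fourier expansion [11]. The functions $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$, $S\subseteq[n]$, are orthonormal, and $\hat p(S)=\mathbb E[p(X)\chi_S(X)]$. Since $f_j$ depends only on the bits in $I_j$,
$$\hat p(S)=0\quad\text{unless } S\subseteq I_j\text{ for some }j. \tag{2}$$
For $W\subseteq[n]$, let $p_W(a)$ be the average of $p$ over the states that agree with $a$ on $W$. Then
$$p_W(a)=\sum_{S\subseteq W}\hat p(S)\chi_S(a). \tag{3}$$

**Proposition 2.** *Suppose that $R\subseteq W$. Then $p_W(a)=0$ if $F(a)=\{0\}$, $p_W(a)=1$ if $F(a)=\{1\}$, and $c\le p_W(a)\le1-c$ if $F(a)=\{0,1\}$.*

*Proof.* These statements hold for $p$ because every $c_j\ge c$. All states in the average defining $p_W(a)$ have the same output set as $a$. ∎

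For a family $\mathcal S$ of subsets of $[n]$, define
$$T(\mathcal S,a)=\sum_{S\in\mathcal S}\hat p(S)\chi_S(a).$$
This depends only on the bits of $a$ in $\bigcup\mathcal S$.

Let $V\subseteq[n]$ represent the variables found so far. A *$V$-probe of order $d$*, where $1\le d\le m$, consists of an index $u\notin V$, sets $B_1,\dots,B_d$ of size at most $K$ that all contain $u$, and an assignment $a$ to their union, subject to
$$d\cdot\big|(B_1\cup\dots\cup B_d)\setminus V\big|\le mK. \tag{4}$$
Its *family* is $\mathcal S=\{S:u\in S\subseteq B_i\text{ for some }i\}$, which has at most $d2^{K-1}$ members. Its *value* is $T(\mathcal S,a)$.

The idea behind (4) is as follows. The variance in estimating a probe grows with $d$, while each variable outside $V$ multiplies the number of candidates by up to $n$. Condition (4) prevents these two costs from being large together. The next theorem shows that such probes are still enough to find all essential variables.

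**Theorem 2.** *Let $V\subseteq[n]$. Every $V$-probe with $u\notin I$ has value 0. If $R\not\subseteq V$, then some $V$-probe has absolute value at least $c/2$.*

*Proof.* The first statement follows from (2).

For the second, put $U=R\setminus V$ and $W=V\cup U$. For $u\in U$, let $d_u$ be the number of indices $j$ with $u\in I_j$. Then $1\le d_u\le m$ and
$$\sum_{u\in U}d_u\le\sum_j|I_j|\le mK.$$
Choose $u\in U$ with the least $d_u$, and put $d=d_u$. Thus $d|U|\le mK$. Let $B_1,\dots,B_d$ be the sets $I_j\cap W$ for which $u\in I_j$. Their elements outside $V$ lie in $U$, so (4) holds.

Since $u$ is essential, there is a state $a$ with $F(a)\ne F(a^u)$. Since $R\subseteq W$, Proposition 2 gives $|p_W(a)-p_W(a^u)|\ge c$. Let $\mathcal S$ be the family of the resulting probe. By (2) and (3),
$$p_W(a)-p_W(a^u)=2\sum_{S:\,u\in S\subseteq W}\hat p(S)\chi_S(a)=2T(\mathcal S,a).$$
Hence $|T(\mathcal S,a)|\ge c/2$. ∎

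## 6 SAMPLE COMPLEXITY

We estimate $T(\mathcal S,a)$ by
$$\widetilde T(\mathcal S,a)=\frac1N\sum_{t=1}^NY_t\sum_{S\in\mathcal S}\chi_S(a)\chi_S(X_t).$$
We bound the error of the whole sum at once. Adding up the errors of the individual coefficients would lose a further factor $|\mathcal S|$ in the number of samples.

**Proposition 3.** *If $|\mathcal S|\le s$ and $0<\varepsilon\le1$, then*
$$\Pr\big[|\widetilde T(\mathcal S,a)-T(\mathcal S,a)|\ge\varepsilon\big]\le2\exp\big(-N\varepsilon^2/(4s)\big).$$

*Proof.* Bernstein's inequality [12] states that the average of $N$ independent copies of a variable $Z$ with $\operatorname{Var}Z\le v$ and $|Z-\mathbb EZ|\le b$ deviates from $\mathbb EZ$ by at least $\varepsilon$ with probability at most $2\exp(-N\varepsilon^2/(2v+2b\varepsilon/3))$.

Take $Z=Y\sum_{S\in\mathcal S}\chi_S(a)\chi_S(X)$. Then $\mathbb EZ=T(\mathcal S,a)$ and $|Z|\le s$. Orthonormality gives $\mathbb EZ^2\le s$. We may thus use $v=s$ and $b=2s$. ∎

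Next we estimate $p_V$ without knowing the sets $I_j$. Let $\mathcal L(V)$ be the set of lists of $m$ subsets of $V$, each of size at most $K$. For two lists $\mathbf B,\mathbf B'$, let $\mathcal S(\mathbf B,\mathbf B')$ consist of all subsets of their entries. It has at most $2m2^K$ members. Define
$$q_V(a)=\max_{\mathbf B\in\mathcal L(V)}\ \min_{\mathbf B'\in\mathcal L(V)}\widetilde T(\mathcal S(\mathbf B,\mathbf B'),a).$$

**Proposition 4.** *Let $J\subseteq[n]$ be a fixed set with at most $D$ subsets of size at most $K$, and let $0<\varepsilon\le1$. Except with probability*
$$2(2^KD)^{2m}\exp\big(-N\varepsilon^2/(8m2^K)\big)$$
*at most, we have $|q_V(a)-p_V(a)|<\varepsilon$ for all $V\subseteq J$ and all $a$.*

*Proof.* There are at most $D^{2m}$ pairs of lists in $\mathcal L(J)$, and for each pair at most $2mK$ bits of $a$ matter. By Proposition 3 and a union bound, all the corresponding estimates have error less than $\varepsilon$, except with the stated probability.

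Suppose that they do. Given $V\subseteq J$, let $\mathbf B^*$ be the list of the sets $I_j\cap V$, padded with empty sets. By (2) and (3), $T(\mathcal S(\mathbf B,\mathbf B'),a)=p_V(a)$ whenever one of $\mathbf B,\mathbf B'\in\mathcal L(V)$ equals $\mathbf B^*$. Taking $\mathbf B=\mathbf B^*$ in the maximum gives $q_V(a)>p_V(a)-\varepsilon$. Taking $\mathbf B'=\mathbf B^*$ in each minimum gives $q_V(a)<p_V(a)+\varepsilon$. ∎

The following algorithm is applied to each node. Besides the samples, it uses only $m$, $K$ and $c$.

1. Start with $V=\emptyset$. While some $V$-probe has $|\widetilde T(\mathcal S,a)|\ge c/4$, add its index $u$ to $V$.
2. Declare the output set at $a$ to be $\{0\}$ if $q_V(a)<c/2$, to be $\{1\}$ if $q_V(a)>1-c/2$, and to be $\{0,1\}$ otherwise.

**Theorem 3.** *Consider any PBN with at most $m$ functions per node, at most $K$ inputs per function, and selection probabilities at least $c$. If*
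$$N\ge\frac{32\,m2^K}{c^2}\Big((K+1+\alpha)\ln n+3mK\ln(22m)\Big), \tag{5}$$
*then, with probability at least $1-n^{-\alpha}$, the algorithm returns the correct output set of every node at every state. In particular, if the tuples belong to a given class that is identifiable under FIM or PIM, the structure is exactly identified with this probability.*

*Proof.* Fix a node. Consider the following two conditions.

- **(C1)** For every $V\subseteq I$ and every $V$-probe, $|\widetilde T(\mathcal S,a)-T(\mathcal S,a)|<c/4$.
- **(C2)** For every $V\subseteq I$ and every $a$, $|q_V(a)-p_V(a)|<c/2$.

Suppose that both hold. As long as $V\subseteq I$, Theorem 2 and (C1) show that Step 1 cannot add an index outside $I$. They also show that it cannot stop while $R\not\subseteq V$. Hence it stops with $R\subseteq V\subseteq I$. By (C2) and Proposition 2, Step 2 is then correct at every state.

It remains to bound the probability that a condition fails. Both conditions refer to the fixed set $I$, so the dependence of the algorithm's choices on the samples causes no difficulty.

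We count the probes of order $d$ that occur in (C1). By (4), each uses at most $mK/d$ indices outside $I$. These lie in some set $H$ of size $\min\{n,\lfloor mK/d\rfloor\}$, for which there are at most $n^{mK/d}$ choices. Since $|I\cup H|\le2mK$, each $B_i$ then has at most
$$\sum_{i\le K}\binom{2mK}{i}\le(2em)^K$$
choices. There are at most $K\le2^{dK}$ choices for $u$, and at most $2^{dK}$ for $a$. As $8e<22$, the total is at most $n^{mK/d}(22m)^{dK}$.

Put $L=Nc^2/(32\cdot2^K)$. For (C1), apply Proposition 3 with $s=d2^{K-1}$ and $\varepsilon=c/4$. For (C2), apply Proposition 4 with $J=I$, $D=(em)^K$ and $\varepsilon=c/2$. The failure probability is at most
$$\sum_{d=1}^m2n^{mK/d}(22m)^{dK}e^{-L/d}+2(22m)^{2mK}e^{-L/m}. \tag{6}$$
By (5), for every $1\le d\le m$,
$$\frac Ld\ge\frac{mK}{d}\ln n+(1+\alpha)\ln n+3mK\ln(22m).$$
Thus each of the $m+1$ terms of (6) is at most $2(22m)^{-mK}n^{-1-\alpha}$, and their sum is at most $n^{-1-\alpha}$. A union bound over the $n$ nodes proves the first statement. In an identifiable class the output sets determine the tuple, which proves the second. ∎

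For $m=2$ and $c=1/2$, the bound (5) is $O(2^K(K+\alpha)\log n)$. By Proposition 1, this applies to nondegenerate complementary canalyzing pairs. For general $m$, the bound is $O(m2^Kc^{-2}(K+\alpha)\log n)$ once $n\ge m^m$.

For admissible pairs, checking consistency is already enough. This retains the advantage of PIM that one can tell when identification is complete.

**Theorem 4.** *Suppose that each node has an admissible AND/OR pair of degree $K$, with selection probabilities at least $c$. If*
$$N\ge2^{K+2}c^{-1}(2K+4+\alpha)\ln n,$$
*then, with probability at least $1-n^{-\alpha}$, the true structure is the only consistent one in this class.*

*Proof.* Let $F$ be the true pair at a node, and let $G\ne F$ be admissible. Some $f\in F$ is not in $G$. By Theorem 1, each sample contradicts $G$ with probability at least $c2^{-K-2}$.

There are $2^{K+1}\binom nK\le4n^K$ AND/OR functions of degree $K$, and hence at most $8n^{2K}\le n^{2K+3}$ pairs. The probability that a wrong pair survives at some node is at most $n^{2K+4}\exp(-Nc2^{-K-2})\le n^{-\alpha}$. ∎

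Frequencies may distinguish tuples that have the same output sets [6]. For $0<\gamma\le1$, call a set of node models *$\gamma$-separated* if any two members with different tuples have transition functions that differ by at least $\gamma$ at some state.

**Theorem 5.** *If all node models belong to a given $\gamma$-separated set, the structure can be identified with probability at least $1-n^{-\alpha}$ whenever*
$$N\ge32\,m2^K\gamma^{-2}(6mK+2+\alpha)\ln n.$$

*Proof.* Apply Proposition 4 with $J=[n]$, $D=(n+1)^K$ and $\varepsilon=\gamma/2$. Since $2n+2\le n^3$, we have $\max_a|q_{[n]}(a)-p(a)|<\gamma/2$ except with probability at most $2n^{-2-\alpha}\le n^{-1-\alpha}$.

Return the tuple of any member whose transition function $p'$ satisfies $\max_a|q_{[n]}(a)-p'(a)|<\gamma/2$. On the above event, the true model qualifies. Every qualifying member has $\max_a|p'(a)-p(a)|<\gamma$, and hence has the true tuple. A union bound over the nodes completes the proof. ∎

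## 7 LOWER BOUNDS

We now show that the orders of these bounds cannot be improved. We vary the model of one node and keep all other node models fixed. The outputs of the other nodes can then be simulated from the input state, so they give no additional information.

The following proposition combines the methods of Fano and Le Cam.

**Proposition 5.** *Let $n\ge16$. Consider $M\ge16$ node models with distinct tuples and transition functions $p_1,\dots,p_M$. Suppose that some $p_0:\{0,1\}^n\to(0,1)$ satisfies*
$$\Delta(p_i):=\mathbb E\,\frac{(p_i(X)-p_0(X))^2}{p_0(X)(1-p_0(X))}\le\kappa\le\frac38\qquad(1\le i\le M).$$
*Any algorithm that identifies the tuple with error probability at most $n^{-\alpha}$ under each of these models needs*
$$N\ge\frac{\ln M+\alpha\ln n}{20\kappa}.$$

*Proof.* We use standard inequalities from [13, Chapter 2]. Let $P_i$ be the distribution of one sample under $p_i$. Then $\Delta(p_i)=\chi^2(P_i\|P_0)$, and
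$$\sum\big(\sqrt{P_i}-\sqrt{P_0}\big)^2\le\mathrm{KL}(P_i\|P_0)\le\chi^2(P_i\|P_0)\le\kappa.$$

By Fano's inequality, the average error is at least $1-(N\kappa+\ln2)/\ln M$. Since it is at most $1/2$ and $M\ge16$, we obtain $\ln M\le4N\kappa$.

By the triangle inequality, $\sum(\sqrt{P_1}-\sqrt{P_2})^2\le4\kappa$. Thus $\rho=\sum\sqrt{P_1P_2}\ge1-2\kappa\ge e^{-4\kappa}$, where the last step uses $\kappa\le3/8$. By Le Cam's inequality, the errors under $p_1$ and $p_2$ sum to at least $\rho^{2N}/2$. Hence
$$8N\kappa\ge\alpha\ln n-\ln4\ge\tfrac12\alpha\ln n.$$
So $\alpha\ln n\le16N\kappa$, and we add the two bounds. ∎

**Theorem 6.** *Let $n\ge(4mK)^2$. The following bounds hold for every algorithm whose error probability is at most $n^{-\alpha}$ on all PBNs of the stated kind.*

*(a) Let $m=2$. Admissible AND/OR pairs of degree $K$, with selection probabilities $c$ and $1-c$, require*
$$N=\Omega\big(2^Kc^{-1}(K+\alpha)\log n\big).$$
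*For $K\ge3$, so do nondegenerate complementary canalyzing pairs.*

*(b) Let $m\ge6$ and $m2^{-K(m-5)/4}\le c\le1/(2m)$. Some class that is identifiable under both PIM and FIM requires, with selection probabilities at least $c$,*
$$N=\Omega\big(m2^Kc^{-2}(K+\alpha)\log n\big).$$

*(c) Let $0<\gamma\le1/4$. Some $\gamma$-separated set of node models, with selection probabilities at least $1/(2m)$, requires*
$$N=\Omega\big(m2^K\gamma^{-2}(mK+\alpha)\log n\big).$$

*Proof.* Write $\mathrm{AND}(A)$ and $\mathrm{OR}(A)$ for the AND and the OR of the variables indexed by $A$. In each part we construct at least $\sqrt n\ge16$ models and apply Proposition 5.

**Part (a).** Fix a set $B$ of size $K$, and put $o=\mathrm{OR}(B)$ and $\beta=2^{-K}$. For each $K$-set $A$ disjoint from $B$, select $z=\mathrm{AND}(A)$ with probability $c$ and $o$ with probability $1-c$. These pairs are admissible. For $K\ge3$ they are also nondegenerate complementary canalyzing pairs. Their number is
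$$M=\binom{n-K}{K}\ge\Big(\frac n{2K}\Big)^K\ge n^{K/2}.$$

Take $p_0=c\beta+(1-c)o$, so that $p_A-p_0=c(z-\beta)$. When $o=1$, we have $p_0(1-p_0)\ge c(1-\beta)/2$. When $o=0$, which has probability $\beta$, we have $p_0(1-p_0)\ge c\beta(1-\beta)$. Since $z$ and $o$ are independent,
$$\Delta(p_A)\le c^2\beta(1-\beta)\cdot\frac3{c(1-\beta)}=3c2^{-K}\le\frac38.$$
This proves (a).

**Part (b).** The idea is to hide one function by small changes in the probabilities of many others. Put
$$b=\lfloor m/2\rfloor-1,\quad k=\lfloor K/2\rfloor,\quad\beta=2^{-(K-k)},\quad\mu=b(1-\beta).$$
Then $m/4\le b\le m/2$, $k\ge K/3$ and $\mu\ge b/2$. Fix disjoint sets $B_1,\dots,B_b$ of size $K-k$. Let $o_j=\mathrm{OR}(B_j)$ and $s=\sum_jo_j$. At a uniform state, $s$ is binomial with parameters $b$ and $1-\beta$, and has mean $\mu$.

For each $k$-set $U$ disjoint from all $B_j$, let $z=\mathrm{AND}(U)$ and form the following model.

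| Function | Selection probability |
|---|---|
| $\bar z$ | $c$ |
| $\bar z\wedge o_j$, for $1\le j\le b$ | $1/(4b)$ |
| $z\wedge o_j$, for $1\le j\le b$ | $1/(4b)+c/\mu$ |
| constant $0$ | $1/2-c-bc/\mu$ |

Its tuple $F_U$ has $2b+2\le m$ functions, each with at most $K$ inputs. All probabilities are at least $c$, because $1/(4b)\ge1/(2m)\ge c$ and $1/2-c-bc/\mu\ge1/2-3c\ge c$.

We have $F_U(a)=\{0\}$ if $z=1$ and $s=0$, and $F_U(a)=\{0,1\}$ otherwise. For $U\ne U'$, the indicator vector $a$ of $U'$ therefore gives $F_U(a)\not\subseteq F_{U'}(a)$. So the class is identifiable under PIM, and hence under FIM. At least $n/2$ indices are available for $U$, so its size is $M\ge(n/(2k))^k\ge n^{k/2}$.

Let $p_0=c+s/(4b)$, which is at most $1/2$. The transition function is
$$p_U=p_0-cz(1-s/\mu).$$
We have $p_0=c$ when $s=0$, and $p_0\ge(s+1)/(8b)$ when $s\ge1$. Since $z$ and $s$ are independent,
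$$\Delta(p_U)\le2c^22^{-k}\left(\frac{\beta^b}{c}+\frac{8b}{\mu^2}\,\mathbb E\frac{(s-\mu)^2}{s+1}\right). \tag{7}$$

Let $s'$ be binomial with parameters $b+1$ and $1-\beta$. For $0\le i\le b$,
$$\frac{\Pr[s=i]}{i+1}=\frac{\Pr[s'=i+1]}{(b+1)(1-\beta)}.$$
It follows that
$$\mathbb E\frac{(s-\mu)^2}{s+1}\le\frac{\mathbb E(s'-1-\mu)^2}{(b+1)(1-\beta)}=\beta+\frac{\beta^2}{(b+1)(1-\beta)}\le\frac{3\beta}2.$$
Also $b\beta^{b-1}\le m2^{-K(m-5)/4}\le c$, so $\beta^b/c\le\beta/b$. Substituting in (7), and using $\mu\ge b/2$ and $c\le1/12$, gives
$$\Delta(p_U)\le\frac{98c^2}{b2^K}\le\frac{392c^2}{m2^K}\le\frac38.$$
This proves (b).

**Part (c).** Put $b=\lfloor m/2\rfloor$, and take $b$ disjoint blocks of $\lfloor n/b\rfloor\ge n/m$ indices. Each block has $Q\ge(n/(mK))^K\ge4n^{K/2}$ subsets of size $K$.

A *word* $(A_1,\dots,A_b)$ selects one such subset from each block. At most $2^bQ^{b/2}$ words differ from a given word in fewer than $b/2$ positions. A greedy choice therefore gives $M\ge(Q/4)^{b/2}\ge n^{bK/4}$ words, any two of which differ in at least $b/2$ positions.

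For each chosen word, select $z_j=\mathrm{AND}(A_j)$ with probability $(1+2\gamma)/(2b)$ and $\bar z_j$ with probability $(1-2\gamma)/(2b)$, for $1\le j\le b$. These probabilities are at least $1/(2m)$, and
$$p=\frac12-\gamma+\frac{2\gamma}b\sum_jz_j.$$
At the indicator vector of $\bigcup_jA_j$, this exceeds the transition function of every other chosen word by at least $\gamma$. The models are thus $\gamma$-separated.

Take the constant $p_0=\mathbb Ep=1/2-\gamma+2\gamma2^{-K}$, which lies in $[1/4,1/2]$. The $z_j$ are independent, so
$$\Delta(p)\le\frac{16}3\operatorname{Var}p\le\frac{64\gamma^2}{3b2^K}\le\frac13.$$
Since $b\ge m/3$, this proves (c). ∎

The range in (b) contains $c=1/(2m)$ for every $m\ge26$ and $K\ge2$. Some lower limit on $c$ is unavoidable, because the covering bound (1) is smaller than the bound in (b) when $c$ is sufficiently small.

## 8 CONCLUSION

For equally likely pairs and $n\ge64K^2$, the sample complexity of both admissible AND/OR pairs and nondegenerate complementary canalyzing pairs is $\Theta(2^K(K+\alpha)\log n)$. No other class of pairs that is identifiable under FIM needs more, up to a constant factor.

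With at most $m$ functions per node, the worst-case sample complexity over classes identifiable under FIM is $\Theta(m2^Kc^{-2}(K+\alpha)\log n)$, provided that $n\ge\max\{m^m,(4mK)^2\}$ and that $m$ and $c$ are as in Theorem 6(b). The exponential cost is thus governed by the number of inputs of a single function, although a node may have $mK$ inputs in total.

Several questions remain. We do not know whether the term $mK\log m$ in (5) is needed when $n$ is small, or what the optimal general bound is for very small $c$. Our constants have not been optimized, and the gain over [4] is in the growth with $K$ and $m$. Finally, our algorithms use exhaustive search, and it would be useful to know for which classes the same numbers of samples suffice for fast algorithms.
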